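\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Ordered Weights Suffice\\ in Trilevel and Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the method for multilevel convex optimization that averages the proximal-gradient maps of the layers. We ask for which objective functions it is enough that each weight be of lower order than the preceding one and that the last weight be non-summable. The answer is a geometric condition: if the function is affine on a segment, it must also be affine on the nearby parallel segments. Under this condition, the iterates converge for any number of layers, with no error bound, no boundedness assumption, and no further relation between the weights. Conversely, every real-valued convex function that violates the condition causes failure in a trilevel problem. The condition holds for analytic functions, piecewise linear-quadratic functions, and linear models with arbitrary convex losses. For $N$ piecewise linear-quadratic layers below a strongly convex one, we show that the best rate of the method is exactly of order $k^{-1/N}$.
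\end{abstract}

\section{Introduction}

In a multilevel optimization problem, each objective is minimized over the set of solutions of the preceding layer. These sets are known only implicitly, so it is attractive to treat all layers in one loop, with weights that reflect their priorities. Shafiei, Kungurtsev and Marecek \cite{SKM} proposed such a method. For three layers it reads
\begin{equation}\label{eq:tri}
x^{k+1}=\alpha_kS(x^k)+(1-\alpha_k)\beta_kT(x^k)+(1-\alpha_k)(1-\beta_k)W(x^k),
\end{equation}
where $W$, $T$ and $S$ are the proximal-gradient maps of the bottom, middle and top layers.

The priorities suggest the ordering $1\gg\beta_k\gg\alpha_k$. The analysis in \cite[Section 2.4]{SKM} also requires $\alpha_k\gg\beta_k^2$, together with an error bound for $W$. Thus the top weight has to be small, but not too small, and the permitted window is tied to the growth of the bottom objective. We ask for which objectives the ordering alone is enough.

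The rest of Section 1 states the problem and the answer, and gives examples. Section 2 proves that our condition is sufficient and necessary. Section 3 determines the rate of convergence for piecewise linear-quadratic data.

\subsection{The Problem}

For $N\ge1$, we consider
\begin{equation}\label{eq:prob}
X_0^*=\RR^n,\qquad X_i^*=\argmin_{x\in X_{i-1}^*}\,[\phi_i(x):=f_i(x)+g_i(x)],\qquad i=1,\dots,N+1,
\end{equation}
where the $f_i$ are smooth and convex and the $g_i$ are convex. We seek a point of $X_{N+1}^*$. The trilevel case is $N=2$. In \cite{SKM}, the top objective $\omega=\phi_{N+1}$ is smooth and strongly convex. We need this only for the rates.

\begin{defin}\label{def:tub}
A proper, lower semi-continuous, convex function $\phi$ on $\RR^n$ is \emph{affinely tubular} if the following holds. Whenever $x\in\dom\phi$, $d\in\RR^n$ and $c\in\RR$ satisfy
\begin{equation}\label{eq:flat}
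\phi(x+sd)=\phi(x)+cs\qquad\text{for all $s$ near $0$},
\end{equation}
one has
\begin{equation}\label{eq:tube}
\phi(y+sd)=\phi(y)+cs\qquad\text{for all $(y,s)$ near $(x,0)$}.
\end{equation}
\end{defin}

When \eqref{eq:flat} holds, we say that $\phi$ is affine along $d$ at $x$, with slope $c$. Table~\ref{tab} summarizes our results. Its first two rows show that affine tubularity is exactly the condition under which ordered weights suffice (Corollary~\ref{cor:char}).

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Data & Parameters & Conclusion & Result\\ \hline
affinely tubular & every ordered choice & convergence & Thm.~\ref{thm:suff}\\
one term not affinely tubular & some ordered choice & failure with $N=2$ & Thm.~\ref{thm:nec}\\
piecewise linear-quadratic & \eqref{eq:geom}, \eqref{eq:rho} & error $\mathcal O(k^{-1/N})$ & Thm.~\ref{thm:rate}(a)\\
one quadratic problem & every choice & error not $o(k^{-1/N})$ & Thm.~\ref{thm:rate}(b)
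\end{tabular}
\caption{Summary of the results. The error is the distance to the solution.}\label{tab}
\end{table}

\subsection{Related Work}

Iteration \eqref{eq:tri} extends the bilevel method of Sabach and Shtern \cite{SS}. The result closest to ours is in \cite[Section 2.4]{SKM}. It gives convergence to the minimizer of $\omega$ over the solutions of the variational inequality for $I-T$ on $\Fix(W)$. In addition to the ordering, it assumes that $\beta_k^2/\alpha_k\to0$, that $W$ is boundedly linearly regular, that the iterates are bounded, and that the weights vary slowly. For affinely tubular data, we remove all four assumptions, at any depth.

Cabot \cite{Cabot} studied a proximal method for any finite number of layers, under conditions that link the weights to the behaviour of the objectives near their minimizers. For two layers, the standard hypothesis of this kind is the summability condition of Attouch and Czarnecki \cite{AC,ACC}. Under quadratic growth, it holds when the smaller weight is square-summable. Conditions of this type remain in use in recent work \cite{BCH,BCCH}, which treats more general operators in Hilbert space. Without them, Solodov \cite{Sol} and Latafat et al.\ \cite{LTVP} show for two layers that the distance to a bounded solution set tends to zero. Our theorem gives convergence of the whole sequence and allows unbounded solution sets. For least-squares layers, the limit of minimizers under widely separated weights is the layered least-squares solution of Vavasis and Ye \cite{VY}.

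Definition~\ref{def:tub} is modelled on the tubular functions that Champion \cite{Champion} introduced to prove convergence of penalty trajectories. We use a form that is invariant under the addition of linear functions. Our contribution is to show that this property characterizes the convergence of the multilevel iteration. The coupling of penalty trajectories with descent and proximal methods is studied in \cite{BC,CC}.

We also borrow several tools. These are the almost-orbits of \cite{MK}, the description of solution sets of paramonotone variational inequalities \cite{Iusem}, an argument on the distance to the solution set in the style of \cite{BC,Cabot}, and the rational dependence of linear programs on a small parameter \cite{Jer,Kohl}.

\subsection{Examples}

A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Proposition~\ref{prop:class} below yields the following examples.
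\begin{enumerate}
\item The LASSO, the elastic net, convex quadratic programs, and least squares over a product of Euclidean balls all have affinely tubular terms.
\item Every function $\sum_{j=1}^J h_j(\ip{a_j}{x})$ with convex $h_j:\RR\to\RR$ is affinely tubular. This covers the training and validation losses of linear models with separable regularizers. The $h_j$ may be arbitrarily flat at their minima, so no H\"olderian error bound need hold.
\item The Euclidean norm on $\RR^n$, $n\ge2$, is not affinely tubular, since it is affine only along rays from the origin. Hence neither is the nuclear norm of matrices with more than one entry. The Moreau envelope of the Euclidean norm is a smooth non-example.
\end{enumerate}

\subsection{Preliminaries}

We write $P_C$ for the projection onto a closed convex set $C$ and $d(x,C)$ for the distance to it. For a set-valued operator $A$, let
\[
VI(A,C)=\{p\in C:\ \text{there is $a\in A(p)$ with $\ip{a}{y-p}\ge0$ for all $y\in C$}\}.
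\]
We call such an $a$ a \emph{certificate} for $p$. The following facts are standard \cite{BauC,Roc}.
\begin{itemize}
\item A map $T$ is \emph{averaged} if, for some $\kappa>0$ and all $x,y$,
\begin{equation}\label{eq:avg}
\|T(x)-T(y)\|^2\le\|x-y\|^2-\kappa\|(I-T)(x)-(I-T)(y)\|^2.
\end{equation}
Let $f$ be convex with $L$-Lipschitz gradient, let $g$ be proper, lower semi-continuous and convex, and let $0<t<2/L$. Then $I-t\nabla f$ and $T=\prox_{tg}\circ(I-t\nabla f)$ are averaged, and $\Fix(T)=\argmin(f+g)$.
\item A monotone operator $A$ is \emph{paramonotone} if $a\in A(p)$, $b\in A(x)$ and $\ip{b-a}{x-p}=0$ imply $a\in A(x)$. Subdifferentials of proper, lower semi-continuous, convex functions are maximal monotone and paramonotone. So are the positive multiples of $I-T$ for averaged $T:\RR^n\to\RR^n$.
\item If $A$ is maximal monotone, its graph is closed and each set $A^{-1}(a)$ is closed and convex. The subdifferential of a real-valued convex function is non-empty everywhere and bounded on bounded sets.
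\end{itemize}
By the subgradient inequality, applied with both signs of $s$, relation \eqref{eq:tube} implies
\begin{equation}\label{eq:slope}
\ip{v}{d}=c\qquad\text{for all $y$ near $x$ and all $v\in\partial\phi(y)$}.
\end{equation}

\begin{prop}\label{prop:class}
The following proper, lower semi-continuous, convex functions are affinely tubular:
\begin{enumerate}
\item[(a)] functions of one variable, strictly convex functions, and indicators of Euclidean balls;
\item[(b)] functions that are real-analytic on $\RR^n$;
\item[(c)] PLQ functions;
\item[(d)] finite sums of affinely tubular functions, and functions $x\mapsto h(Bx+b)$ with $h$ affinely tubular.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that \eqref{eq:flat} holds. We may assume $d\ne0$.

(a) In one variable, the segment is a neighbourhood of $x$. A strictly convex function admits no such segment. For a ball, $x$ must be an interior point.

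(b) By analyticity, $\phi$ is affine on the whole line $x+\RR d$. A closed convex function that is affine on a line satisfies \eqref{eq:tube} for all $y$ and $s$ \cite[Theorem 8.8]{Roc}.

(c) After a translation and the subtraction of an affine function, we have $x=0$ and $\phi(sd)=0$ for $|s|\le\sigma$. Near $0$, the domain coincides with a convex cone $K$, and $\phi=\ell+q$ there, where $\ell,q:K\to\RR$ are positively homogeneous of degrees one and two. Since $\pm d\in K$, we have $K+\RR d=K$.

Fix $y\in K$ and $s\in\RR$. For small $\tau>0$, put $\theta=\tau|s|/\sigma$. The point $\tau(y+sd)$ is a convex combination of $\tau y/(1-\theta)$ and one of $\pm\sigma d$, with weights $1-\theta$ and $\theta$. Hence
\[
\tau\ell(y+sd)+\tau^2q(y+sd)\le\tau\ell(y)+\frac{\tau^2}{1-\theta}\,q(y).
\]
Dividing by $\tau$ and letting $\tau\to0$ gives $\ell(y+sd)\le\ell(y)$. Exchanging $y$ and $y+sd$ gives equality. The same argument, after division by $\tau^2$, then gives $q(y+sd)=q(y)$. This proves \eqref{eq:tube}.

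(d) If a sum of convex functions is affine on a segment, so is each summand. If $h(B\,\cdot+b)$ is affine along $d$ at $x$, then $h$ is affine along $Bd$ at $Bx+b$. Both claims now follow from the definition.
\end{proof}

\section{Convergence Analysis for Ordered Weights}

We first describe the algorithm and establish some facts about its limit points. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}.

\subsection{Assumptions and the Algorithm}

Throughout, $f_i:\RR^n\to\RR$ is convex with $L_i$-Lipschitz gradient, where $L_i>0$, and $g_i$ is proper, lower semi-continuous and convex. The parameters are weights $\lambda_{i,k}>0$ with $\sum_{i=1}^{N+1}\lambda_{i,k}=1$ and step sizes $t_{i,k}\in(0,2/L_i)$. Starting from any $x^1\in\RR^n$, the algorithm computes
\begin{equation}\label{eq:alg}
x^{k+1}=\sum_{i=1}^{N+1}\lambda_{i,k}T_{i,k}(x^k),\qquad T_{i,k}(x)=\prox_{t_{i,k}g_i}\big(x-t_{i,k}\nabla f_i(x)\big).
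\end{equation}
With constant step sizes, this is the method of \cite[Section 4]{SKM}. Define
\[
G_{i,k}=\frac{I-T_{i,k}}{t_{i,k}},\qquad \eps_{i,k}=\lambda_{i,k}t_{i,k},\qquad Q_k^m=I-\sum_{i=1}^m\eps_{i,k}G_{i,k}.
\]
Then \eqref{eq:alg} reads $x^{k+1}=Q_k^{N+1}(x^k)$. Each $Q_k^m$ is a convex combination of $I,T_{1,k},\dots,T_{m,k}$, so it is non-expansive. The definition of the proximal map gives
\begin{equation}\label{eq:incl}
G_{i,k}(y)\in\nabla f_i(y)+\partial g_i(T_{i,k}(y)).
\end{equation}

\begin{assume}\label{as:steps}
Each layer $i$ is of one of two types, and layer $1$ is of the first type.
\begin{enumerate}
\item[(i)] \emph{Fixed step:} $t_{i,k}=t_i$ for all $k$. We then write $T_i=T_{i,k}$ and put $A_i=(I-T_i)/t_i$.
\item[(ii)] \emph{Vanishing step:} $t_{i,k}\to0$ and $g_i$ is real-valued. We then put $A_i=\partial\phi_i$.
\end{enumerate}
\end{assume}

\begin{assume}\label{as:order}
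The parameters are \emph{ordered}, that is,
\[
\lim_{k\to\infty}\frac{\eps_{i+1,k}}{\eps_{i,k}}=0\quad(1\le i\le N),\qquad\sum_{k}\eps_{N+1,k}=\infty.
\]
\end{assume}

It follows that $\sum_k\eps_{i,k}=\infty$ for all $i$, and that $\eps_{i,k}\to0$ for $i\ge2$. For \eqref{eq:tri}, Assumption~\ref{as:order} says that $\beta_k\to0$, $\alpha_k/\beta_k\to0$ and $\sum_k\alpha_k=\infty$.

The limit of the algorithm will be described by the sets
\[
\Omega_0=\RR^n,\qquad\Omega_i=VI(A_i,\Omega_{i-1}),\qquad i=1,\dots,N+1.
\]
We always have $\Omega_1=\Fix(T_1)=X_1^*$. We call the step sizes \emph{consistent} if Assumption~\ref{as:steps} holds and every layer $i\ge2$ with $g_i\ne0$ has a vanishing step. In that case, $\phi_i$ is real-valued and $A_i=\partial\phi_i$ for $i\ge2$. The first-order optimality condition then gives $\Omega_i=X_i^*$ for all $i$.

\begin{rem}
A fixed step in a non-smooth middle layer can change the target. Take $f_1(x)=\frac12(x_1+2x_2-1)^2$, $g_1=f_2=0$, $g_2=\|\cdot\|_1$ and $t_2=1$. Then $X_2^*=\{(0,\frac12)\}$, whereas $\Omega_2=\{(\frac15,\frac25)\}$. This is why we allow vanishing steps.
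\end{rem}

\subsection{Properties of the limit points}

In this subsection, Assumption~\ref{as:steps} is in force. We begin with a known property of paramonotone operators \cite{Iusem}, whose short proof we include.

\begin{lem}\label{lem:vi}
Let $C$ be closed and convex, and let $A$ be maximal monotone and paramonotone. Let $p\in Z:=VI(A,C)$ have certificate $a$. Then
\[
Z=\{x\in C:\ a\in A(x),\ \ip{a}{x-p}=0\},
\]
so $Z$ is closed and convex. Moreover, $\ip{b}{x-p}\ge0$ for all $x\in C$ and $b\in A(x)$, with strict inequality if $x\notin Z$.
\end{lem}

\begin{proof}
Let $Z'$ be the set on the right. Each of its points has certificate $a$, so $Z'\subseteq Z$. For $x\in C$ and $b\in A(x)$, write
\[
\ip{b}{x-p}=\ip{b-a}{x-p}+\ip{a}{x-p}.
\]
Both terms are non-negative. If the sum is zero, paramonotonicity gives $x\in Z'$. This happens in particular when $x\in Z$ and $b$ is a certificate for $x$. All claims follow.
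\end{proof}

Part (b) of the next lemma is the only place in the sufficiency proof where tubularity is used.

\begin{lem}\label{lem:layer}
For each layer $i$, the following hold.
\begin{enumerate}
\item[(a)] The maps $G_{i,k}$ are bounded on bounded sets, uniformly in $k$. If $k_j\to\infty$, $y^j\to y$ and $G_{i,k_j}(y^j)\to b$, then $b\in A_i(y)$.
\item[(b)] Let $f_i$ and $g_i$ be affinely tubular, and suppose that $a\in A_i(p+sd)$ for all $s$ near $0$. Then there are a neighbourhood $U$ of $p$ and an index $K$ such that $\ip{G_{i,k}(y)}{d}=\ip{a}{d}$ for all $y\in U$ and $k\ge K$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $i$.

(a) For a fixed step, this follows from the Lipschitz continuity of $A$. For a vanishing step, take $v\in\partial g(y)$. Since $y=\prox_{t_kg}(y+t_kv)$ and the proximal map is non-expansive, we have $\|G_k(y)\|\le\|\nabla f(y)+v\|$. This proves the bound. It also shows that $T_k\to I$ uniformly on bounded sets. The second claim now follows from \eqref{eq:incl} and the closedness of $\gph\partial g$.

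(b) Suppose first that the step is fixed. Since $A$ is constant on the segment, $T(p+sd)=T(p)+sd$ for small $s$. With $F=I-t\nabla f$, we obtain
\[
\|sd\|=\|T(p+sd)-T(p)\|\le\|F(p+sd)-F(p)\|.
\]
Inequality \eqref{eq:avg} for $F$ then gives $\nabla f(p+sd)=\nabla f(p)$. By \eqref{eq:incl}, it follows that $a-\nabla f(p)\in\partial g(T(p)+sd)$ for small $s$. A convex function with a common subgradient on a segment is affine there. Thus $f$ is affine along $d$ at $p$, and $g$ is affine along $d$ at $T(p)$, with slopes that add up to $\ip{a}{d}$. Apply \eqref{eq:slope} to both functions, and use \eqref{eq:incl} and the continuity of $T$.

If the step vanishes, then $f+g$ is affine along $d$ at $p$ with slope $\ip{a}{d}$. Hence $f$ and $g$ are both affine along $d$ at $p$, with slopes that add up to $\ip{a}{d}$. We conclude from \eqref{eq:slope}, \eqref{eq:incl} and the uniform convergence $T_k\to I$ near $p$.
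\end{proof}

A solution of the first $m$ layers is in general not a fixed point of $Q_k^m$. Its displacement can be far larger than $\eps_{m+1,k}$. We therefore compare the iterates with sequences that follow the maps $Q_k^m$, rather than with a single point.

\begin{defin}
A point $p$ is \emph{$m$-attainable} if there is a sequence $z^k\to p$, defined for all large $k$, such that $\sum_k\|z^{k+1}-Q_k^m(z^k)\|<\infty$. We call $\{z^k\}$ an \emph{almost-orbit} for $p$.
\end{defin}

\begin{lem}\label{lem:closed}
The set of $m$-attainable points is closed.
\end{lem}

\begin{proof}
Let $p_j$ be $m$-attainable with $\|p_j-p\|\le2^{-j}$, and let $\{z_j^k\}_k$ be an almost-orbit for $p_j$. Choose $K_1<K_2<\cdots$ such that
\[
\sup_{k\ge K_j}\|z_j^k-p_j\|\le2^{-j},\qquad\sum_{k\ge K_j}\|z_j^{k+1}-Q_k^m(z_j^k)\|\le2^{-j}.
\]
Put $z^k=z_j^k$ for $K_j\le k<K_{j+1}$. Then $z^k\to p$. The switch at $K_{j+1}$ adds an error of at most $3\cdot2^{-j}$, so the errors are summable.
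\end{proof}

\begin{lem}\label{lem:key}
Let $Z$ be a non-empty closed set of $m$-attainable points. Let $\eps_k>0$ with $\sum_k\eps_k=\infty$, and let $\{y^k\}$ and $\{b^k\}$ be bounded sequences such that
\[
y^{k+1}=Q_k^m(y^k)-\eps_kb^k,\qquad y^{k+1}-y^k\to0.
\]
Suppose that every cluster point $(y,b)$ of $\{(y^k,b^k)\}$ with $y\notin Z$ satisfies $\ip{b}{y-p}>0$ for all $p\in Z$. Then $d(y^k,Z)\to0$.
\end{lem}

\begin{proof}
Put $d_k=d(y^k,Z)$ and fix $\eta>0$. Take any $p\in Z$, with almost-orbit $\{z^k\}$, and put $h_k=\|y^k-z^k\|^2$. The inequality $\|u+v\|^2\le\|u\|^2+2\ip{v}{u+v}$ and the non-expansiveness of $Q_k^m$ give
\[
h_{k+1}\le h_k+e_k-2\eps_k\ip{b^k}{y^{k+1}-z^{k+1}},
\]
where $e_k\ge0$ and $\sum_ke_k<\infty$. By compactness and the hypothesis on cluster points, there is $c>0$ such that
\begin{equation}\label{eq:descent}
h_{k+1}\le h_k+e_k-c\,\eps_k\qquad\text{for all large $k$ with $d_k\ge\eta$}.
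\end{equation}
Since $\sum_k\eps_k=\infty$, we must have $d_k<\eta$ infinitely often.

Suppose that $d_k\ge2\eta$ infinitely often as well. Then there are indices $k_j\le l_j$ with $k_j\to\infty$ and
\[
d_{k_j-1}<\eta,\qquad d_k\ge\eta\quad(k_j\le k\le l_j),\qquad d_{l_j}\ge2\eta.
\]
Along a subsequence, $y^{k_j}\to\bar y$. Since $y^{k+1}-y^k\to0$, we have $d(\bar y,Z)=\eta$. Now apply \eqref{eq:descent} with $p$ a point of $Z$ nearest to $\bar y$. Summing over $k_j\le k<l_j$ gives
\[
4\eta^2\le\limsup_jh_{l_j}\le\lim_jh_{k_j}=\eta^2,
\]
a contradiction. Hence $\limsup_kd_k\le2\eta$ for every $\eta>0$.
\end{proof}

\subsection{Convergence analysis under affine tubularity}\label{sec:suff}

\begin{thm}\label{thm:suff}
Let all $f_i$ and $g_i$ be affinely tubular, let Assumptions~\ref{as:steps} and~\ref{as:order} hold, and suppose that $\Omega_{N+1}\ne\emptyset$. Then, from every starting point, the sequence \eqref{eq:alg} converges to a point of $\Omega_{N+1}$. In particular, with consistent step sizes, it converges to a solution of \eqref{eq:prob} whenever one exists.
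\end{thm}

\begin{proof}
All the sets $\Omega_m$ are non-empty, and they are closed and convex by Lemma~\ref{lem:vi}. We prove the following two statements by induction on $m$.
\begin{itemize}
\item[$(P_m)$] Every point of $\Omega_m$ is $m$-attainable.
\item[$(R_m)$] Every bounded sequence with $y^{k+1}=Q_k^m(y^k)+o(\eps_{m,k})$ satisfies $d(y^k,\Omega_m)\to0$ and $y^{k+1}-y^k\to0$.
\end{itemize}

\emph{Step 1: the first layer.} Constant sequences prove $(P_1)$. For $(R_1)$, put $d_k=d(y^k,\Omega_1)$. Since $Q_k^1=(1-\lambda_{1,k})I+\lambda_{1,k}T_1$, the convexity of $\|\cdot\|^2$ and \eqref{eq:avg} give
\[
d_{k+1}^2\le d_k^2-\lambda_{1,k}\big(\kappa\|y^k-T_1(y^k)\|^2-o(1)\big).
\]
Fix $\eta>0$. By compactness, there is $c>0$ such that $d_{k+1}^2\le d_k^2-c\lambda_{1,k}$ for all large $k$ with $d_k\ge\eta$. For all large $k$ with $d_k<\eta$, we have $d_{k+1}<2\eta$. As $\sum_k\lambda_{1,k}=\infty$, it follows that $d_k<2\eta$ eventually. Thus $d_k\to0$. Finally, $\|y^{k+1}-y^k\|\le2d_k+o(1)\to0$.

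Now assume $(P_m)$ and $(R_m)$ for some $m\le N$. Write $\eps_k=\eps_{m+1,k}$, $G_k=G_{m+1,k}$ and $A=A_{m+1}$.

\emph{Step 2: proof of $(R_{m+1})$.} A sequence as in $(R_{m+1})$ satisfies
\[
y^{k+1}=Q_k^m(y^k)-\eps_kb^k,\qquad b^k=G_k(y^k)+o(1).
\]
The sequence $\{b^k\}$ is bounded by Lemma~\ref{lem:layer}(a), and $\eps_k=o(\eps_{m,k})$, so $(R_m)$ applies. Hence $y^{k+1}-y^k\to0$, and each cluster point $(y,b)$ has $y\in\Omega_m$ and $b\in A(y)$. By $(P_m)$ and Lemma~\ref{lem:vi}, the hypotheses of Lemma~\ref{lem:key} hold with $Z=\Omega_{m+1}$. This proves $(R_{m+1})$.

\emph{Step 3: a conserved component.} We turn to $(P_{m+1})$. By Lemma~\ref{lem:closed}, it suffices to treat a point $p$ in the relative interior of $\Omega_{m+1}$. Let $E$ be the linear span of $\Omega_{m+1}-p$.

Fix $i\le m+1$, and let $a_i$ be a certificate for $p\in\Omega_i$. For $d\in E$ and small $s$, we have $p+sd\in\Omega_{m+1}\subseteq\Omega_i$. Lemma~\ref{lem:vi} therefore gives $a_i\in A_i(p+sd)$ and $\ip{a_i}{d}=0$. Apply Lemma~\ref{lem:layer}(b) to each such $i$ and to each vector in a basis of $E$. We obtain a neighbourhood $U$ of $p$ and an index $K$ such that
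\begin{equation}\label{eq:cons}
P_EQ_k^{m+1}(y)=P_Ey\qquad\text{for all $y\in U$ and $k\ge K$}.
\end{equation}

\emph{Step 4: a sequence that tends to $p$.} Let
\[
D=\{p+z:\ z\in E^\perp,\ \|z\|\le1\},
\]
so that $D\cap\Omega_{m+1}=\{p\}$. Let $\{z^k\}$ be an almost-orbit for $p$ given by $(P_m)$, with errors $\delta_k=\|z^{k+1}-Q_k^m(z^k)\|$. Increase $K$ so that $z^k$ is defined and $\eps_k\le1$ for $k\ge K$. Starting from $y^K=p$, define
\[
u^k=Q_k^{m+1}(y^k),\qquad y^{k+1}=(1-\eps_k)u^k+\eps_kP_D(u^k).
\]
Put $r_k=\|y^k-z^k\|$. Since $Q_k^{m+1}$ is non-expansive,
\[
\|u^k-z^{k+1}\|\le r_k+\eps_k\|G_k(z^k)\|+\delta_k.
\]
As $D$ is bounded, it follows that $r_{k+1}\le(1-\eps_k)r_k+C\eps_k+\delta_k$ for some constant $C$. Hence $r_k\le\max\{r_K,C\}+\sum_j\delta_j$, and both $\{y^k\}$ and $\{u^k\}$ are bounded.

We can write
\[
y^{k+1}=Q_k^m(y^k)-\eps_kb^k,\qquad b^k=G_k(y^k)+u^k-P_D(u^k),
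\]
with $\{b^k\}$ bounded. By $(R_m)$, we have $d(y^k,\Omega_m)\to0$ and $y^{k+1}-y^k\to0$. Since $\eps_k\to0$, also $u^k-y^k\to0$. Each cluster point $(y,b)$ therefore satisfies $y\in\Omega_m$ and $b=b'+y-P_D(y)$ with $b'\in A(y)$. Because $p\in D$,
\[
\ip{b}{y-p}\ge\ip{b'}{y-p}+\|y-P_D(y)\|^2.
\]
By Lemma~\ref{lem:vi}, the right side is positive unless $y\in\Omega_{m+1}\cap D=\{p\}$. Lemma~\ref{lem:key} with $Z=\{p\}$ now gives $y^k\to p$.

\emph{Step 5: the corrections are summable.} Put $w^k=P_E(y^k-p)$. For large $k$, we have $y^k\in U$ and $\|u^k-p\|\le1$. By \eqref{eq:cons},
\[
u^k-P_D(u^k)=P_E(u^k-p)=w^k.
\]
Thus $y^{k+1}=u^k-\eps_kw^k$ and $w^{k+1}=(1-\eps_k)w^k$. Consequently,
\[
\|y^{k+1}-Q_k^{m+1}(y^k)\|=\eps_k\|w^k\|=\|w^k\|-\|w^{k+1}\|.
\]
The sum telescopes, so $p$ is $(m+1)$-attainable. This completes the induction.

\emph{Step 6: convergence of the algorithm.} Let $p\in\Omega_{N+1}$, and take an almost-orbit $\{z^k\}$ from $(P_{N+1})$, with summable errors $\delta_k$. Then
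\[
\|x^{k+1}-z^{k+1}\|\le\|x^k-z^k\|+\delta_k.
\]
Hence $\|x^k-p\|$ has a finite limit for every $p\in\Omega_{N+1}$. In particular, $\{x^k\}$ is bounded. By $(R_{N+1})$, it has a cluster point $\bar x\in\Omega_{N+1}$. Taking $p=\bar x$ shows that $x^k\to\bar x$.
\end{proof}

\subsection{Necessity of affine tubularity}\label{sec:nec}

One function that violates Definition~\ref{def:tub} is enough to defeat the algorithm, even when the other two layers are very regular.

\begin{thm}\label{thm:nec}
Let $\phi:\RR^n\to\RR$ be convex and not affinely tubular. Then there is a trilevel problem with unique solution $x^*$ and objectives
\[
\phi_1=h\circ P,\qquad\phi_2=\phi+\text{an affine function},\qquad\phi_3=\tfrac12\|\cdot-x^*\|^2,
\]
where $P$ is the orthogonal projection onto a hyperplane and $h$ is of class $C^2$ with $\frac12I\preceq\nabla^2h\preceq2I$, for which the following holds. For some ordered parameters with consistent step sizes, the sequence \eqref{eq:alg} fails to converge to $x^*$ from every starting point.

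If $\phi$ has a Lipschitz gradient, one may take all $g_i=0$ and all steps fixed, so that the algorithm is \eqref{eq:tri}.
\end{thm}

\begin{proof}
We construct parameters whose iteration maps have fixed points away from $x^*$. We then use each set of parameters for a long time.

\emph{Step 1: normalization.} After a translation, \eqref{eq:flat} holds and \eqref{eq:tube} fails at $x=0$ for a unit vector $d$. Write points as $(s,z)=sd+z$ with $z\in d^\perp$, and let $P$ be the projection onto $d^\perp$. Subtracting an affine function from $\phi$, we obtain a function $\psi$ and a number $\sigma>0$ with $\psi(s,0)=0$ for $|s|\le2\sigma$.

Since \eqref{eq:tube} fails, there are $z_j\to0$ such that $\psi(\cdot,z_j)$ is not constant on $[-\sigma,\sigma]$. In particular, $z_j\ne0$. A non-constant convex function on this interval has a positive left derivative at $\sigma$ or a negative right derivative at $-\sigma$. After passing to a subsequence and possibly replacing $d$ by $-d$, we may assume the former for all $j$. Choose $v_j\in\partial\psi(\sigma,z_j)$. Then
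\[
\delta_j:=\ip{v_j}{d}>0.
\]
Along a further subsequence, $v_j\to v\in\partial\psi(\sigma,0)$, and $\ip{v}{d}=0$. Replacing $\psi$ by $\psi-\ip{v}{\cdot}$ and $v_j$ by $v_j-v$ preserves all the properties above. We may therefore assume that $v_j\to0$. With $r_j=\|z_j\|$, we may also assume that $z_j/r_j\to e\in d^\perp$.

\emph{Step 2: the middle and top layers.} Put
\[
\phi_2=\psi-\ip{e}{\cdot},\qquad w_j=v_j-e\in\partial\phi_2(\sigma,z_j),\qquad x^*=2\sigma d.
\]
In the general case, take $g_2=\phi$ and $f_2$ affine. At stage $j$, use the step $t_2=r_j^2$ and put $\bar x_j=(\sigma,z_j)+r_j^2w_j$. The proximal-gradient map is then $\prox_{r_j^2\phi_2}$, which sends $\bar x_j$ to $(\sigma,z_j)$. In the smooth case, take $f_2=\phi_2$, $g_2=0$, $t_2=1/L_2$ and $\bar x_j=(\sigma,z_j)$.

In both cases, the map $G_{2,k}$ used at stage $j$ takes the value $w_j$ at $\bar x_j$. Moreover, $\bar x_j=(s_j,\zeta_j)$ with
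\[
s_j\to\sigma,\qquad\zeta_j=r_je+o(r_j).
\]
For large $j$, define
\[
\nu_j=\frac{r_j\delta_j}{2\sigma-s_j}>0,\qquad\xi_j=-r_jPw_j-\nu_j\zeta_j-\zeta_j.
\]
Since $\delta_j\to0$ and $Pw_j\to-e$, we have $\nu_j=o(r_j)$ and $\|\xi_j\|=o(\|\zeta_j\|)$.

\emph{Step 3: the bottom layer.} Pass to a subsequence with $0<\|\zeta_{j+1}\|\le\|\zeta_j\|/2$. Let $\chi$ be a smooth function on $d^\perp$ that equals $1$ near $0$ and is supported in the ball of radius $1/4$. Put
\[
h(z)=\tfrac12\|z\|^2+\sum_j\ip{\xi_j}{z-\zeta_j}\,\chi\Big(\frac{z-\zeta_j}{\|\zeta_j\|}\Big).
\]
The supports of the summands are disjoint and accumulate only at $0$. As $j\to\infty$, the $j$th summand, its gradient and its Hessian are respectively $o(\|z\|^2)$, $o(\|z\|)$ and $o(1)$, uniformly on its support. After discarding finitely many $j$, the function $h$ is thus of class $C^2$, and
\[
\tfrac12I\preceq\nabla^2h\preceq2I,\qquad\nabla h(0)=0,\qquad\nabla h(\zeta_j)=\zeta_j+\xi_j.
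\]
For $\phi_1=h\circ P$, we obtain $X_1^*=\RR d$. On this line, $\phi_2$ is convex and vanishes for $|s|\le2\sigma$. Hence $x^*\in X_2^*$ and $X_3^*=\{x^*\}$. By the choice of $\nu_j$ and $\xi_j$,
\begin{equation}\label{eq:balance}
\nabla\phi_1(\bar x_j)+r_jw_j+\nu_j(\bar x_j-x^*)=0.
\end{equation}

\emph{Step 4: the weights.} Take $g_1=g_3=0$, $t_1=1/2$ and $t_3=1$. At stage $j$, choose $(\lambda_1,\lambda_2,\lambda_3)$ with sum one and proportional to $(1/t_1,\,r_j/t_2,\,\nu_j/t_3)$. Then $(\eps_1,\eps_2,\eps_3)$ is proportional to $(1,r_j,\nu_j)$. By \eqref{eq:balance}, $\bar x_j$ is a fixed point of the iteration map. Since $T_3\equiv x^*$, this map is a contraction with factor $1-\lambda_3$.

Let stage $j$ last at least $1/\lambda_3$ iterations, and long enough that the sequence started at $x^1=0$ ends the stage within $1/j$ of $\bar x_j$. These parameters are ordered, and the step sizes are consistent. The sequence has the cluster point $\lim_j\bar x_j=\sigma d\ne x^*$. Since $\prod_k(1-\lambda_{3,k})=0$, the same holds for every starting point.
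\end{proof}

In this construction, $\|x-T_1(x)\|\ge\frac14d(x,X_1^*)$ for all $x$. Thus even a global linear error bound for the bottom layer cannot replace tubularity. Theorems~\ref{thm:suff} and~\ref{thm:nec} together give the characterization.

\begin{cor}\label{cor:char}
Let $\mathcal F$ be a class of real-valued convex functions on $\RR^n$ that is stable under the addition of affine functions. Suppose that $\mathcal F$ contains $0$ and every function $h\circ P$, where $P$ is an orthogonal projection and $h$ is strongly convex with Lipschitz gradient. The following are equivalent.
\begin{enumerate}
\item[(a)] Every member of $\mathcal F$ is affinely tubular.
\item[(b)] For every $N$, every solvable problem \eqref{eq:prob} with $f_i,g_i\in\mathcal F$, and all ordered parameters with consistent step sizes, the sequence \eqref{eq:alg} converges to a solution.
\item[(c)] The statement in (b) holds for $N=2$.
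\end{enumerate}
\end{cor}

By Proposition~\ref{prop:class}, the real-valued affinely tubular functions form such a class. It is therefore the largest one for which ordered weights suffice.

\section{Convergence Rate Analysis for Piecewise Linear-Quadratic Problems}

Theorem~\ref{thm:suff} allows us to give all consecutive weights the same ratio. We now show that this choice is optimal for PLQ data.

\begin{assume}\label{as:plq}
For $i\le N$, the functions $f_i$ and $g_i$ are PLQ. The top objective $\omega=f_{N+1}$ is $\mu$-strongly convex with $L_\omega$-Lipschitz gradient, and $g_{N+1}=0$. Each layer is assigned a type as in Assumption~\ref{as:steps}, and the top layer has the fixed step $1/L_\omega$. Finally, $\Omega_N\ne\emptyset$.
\end{assume}

Then $\Omega_{N+1}$ consists of one point $x^*$, which solves \eqref{eq:prob} when the step sizes are consistent.

\subsection{Technical lemma}

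For $\rho>0$, let $t_i(\rho)=t_i$ in the layers with a fixed step and $t_i(\rho)=2\rho$ in the others. Put
\begin{equation}\label{eq:geom}
\lambda_i(\rho)=\frac{\rho^{i-1}}{t_i(\rho)}\quad(2\le i\le N+1),\qquad\lambda_1(\rho)=1-\sum_{i=2}^{N+1}\lambda_i(\rho).
\end{equation}
These are polynomials in $\rho$, and $\lambda_1(0)\ge1/2$. Fix $\rho_0>0$ such that $\lambda_1(\rho)\ge1/4$ and $t_i(\rho)<2/L_i$ for all $i$ and all $\rho\in(0,\rho_0]$. Any sequence $\rho_k\to0$ in $(0,\rho_0]$ with $\sum_k\rho_k^N=\infty$ gives ordered parameters.

Let $\Phi_\rho$ be the iteration map with parameters \eqref{eq:geom}. The map $I-\nabla\omega/L_\omega$ has Lipschitz constant at most $1-\mu/L_\omega$, and its weight is $L_\omega\rho^N$. Hence
\begin{equation}\label{eq:contr}
\|\Phi_\rho(x)-\Phi_\rho(y)\|\le(1-\mu\rho^N)\|x-y\|.
\end{equation}
Let $x(\rho)$ be the unique fixed point of $\Phi_\rho$, and put $x(0)=x^*$.

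\begin{lem}\label{lem:path}
Let Assumption~\ref{as:plq} hold with $\omega$ quadratic. Then $x(\cdot)$ is Lipschitz continuous on $[0,\bar\rho]$ for some $\bar\rho>0$.
\end{lem}

\begin{proof}
We first show that $x(\rho)$ is a rational function of $\rho$ for small $\rho>0$. The equation $x=\Phi_\rho(x)$ holds if and only if there are vectors $u_i,v_i$ such that
\[
(x,u_i)\in\gph\nabla f_i,\qquad\big(x-t_i(\rho)(u_i+v_i),\,v_i\big)\in\gph\partial g_i\qquad(1\le i\le N+1)
\]
and $\sum_i\lambda_i(\rho)t_i(\rho)(u_i+v_i)=0$. The graph of the subdifferential of a convex PLQ function is a finite union of polyhedra \cite[Proposition 12.30]{RW}. Selecting one polyhedron in each graph, we obtain finitely many linear systems $B(\rho)w\le b$ in the unknown $w=(x,u,v)$. The entries of $B$ are polynomials in $\rho$. For each $\rho\in(0,\rho_0]$, at least one of these systems is solvable.

A solvable linear system has a basic solution. It is obtained by setting some coordinates to zero and solving a non-singular square subsystem with equality. There are finitely many choices of system and subsystem, so one choice works along a sequence of values $\rho\downarrow0$. By Cramer's rule, the corresponding solution $w(\rho)$ is rational in $\rho$ and is defined for all small $\rho>0$. Each coordinate of $b-B(\rho)w(\rho)$ is rational, and so has constant sign for small $\rho>0$. Thus $w(\rho)$ solves the system for all small $\rho>0$. By uniqueness of the fixed point, its first block is $x(\rho)$.

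Next, take any sequence $\rho_j\to0$ in $(0,\rho_0]$. Run the algorithm in stages, using $\rho_j$ at stage $j$. Let this stage last at least $\rho_j^{-N}$ iterations, and long enough that it ends within $1/j$ of $x(\rho_j)$. This is possible by \eqref{eq:contr}. The parameters are ordered, so Proposition~\ref{prop:class}(c) and Theorem~\ref{thm:suff} show that the iterates tend to $x^*$. Hence $x(\rho_j)\to x^*$.

A rational function with a finite limit at $0$ extends analytically to a neighbourhood of $0$. The lemma follows.
\end{proof}

\subsection{The Main Result}

Fix $\gamma\ge2/\mu$. At iteration $k$, we use the parameters \eqref{eq:geom} with
\begin{equation}\label{eq:rho}
\rho=\rho_k:=\min\big\{\rho_0,\ (\gamma/k)^{1/N}\big\}.
\end{equation}
This choice involves no error-bound constants.

\begin{thm}\label{thm:rate}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:plq}, the sequence \eqref{eq:alg} with parameters \eqref{eq:geom} and \eqref{eq:rho} satisfies
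\[
\|x^k-x^*\|=\mathcal O(k^{-1/N}).
\]
\item[(b)] Consider the problem in $\RR^{N+1}$ with all $g_i=0$ and
\[
f_i(x)=\tfrac12x_i^2+\tfrac12\sum_{j<i}(x_j-1)^2\quad(i\le N),\qquad\omega(x)=\tfrac14x_{N+1}^2+\tfrac12\sum_{j\le N}(x_j-1)^2.
\]
Its solution is $x^*=0$. For all weights and step sizes allowed in \eqref{eq:alg}, ordered or not, and every starting point with $x^1_{N+1}\ne0$, one has
\[
\limsup_{k\to\infty}k^{1/N}\|x^k-x^*\|\ge\tfrac14.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\widetilde\omega(x)=\ip{\nabla\omega(x^*)}{x}+\frac\mu2\|x-x^*\|^2$. Since $\nabla\widetilde\omega(x^*)=\nabla\omega(x^*)$, replacing $\omega$ by $\widetilde\omega$ does not change $x^*$. Let $\widetilde x(\rho)$ be the path of fixed points for the modified problem. By Lemma~\ref{lem:path}, it has a Lipschitz constant $C$ near $0$. The two iteration maps differ by $\rho^N(\nabla\omega-\nabla\widetilde\omega)$. For small $\rho$, we therefore have
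\[
\|\Phi_\rho(\widetilde x(\rho))-\widetilde x(\rho)\|\le2L_\omega\rho^N\|\widetilde x(\rho)-x^*\|\le2L_\omega C\rho^{N+1}.
\]
Put $r_k=\|x^k-\widetilde x(\rho_k)\|$. By \eqref{eq:contr}, there are $K\ge2$ and $C'$ such that, for $k\ge K$,
\begin{align*}
r_{k+1}&\le(1-\mu\rho_k^N)r_k+2L_\omega C\rho_k^{N+1}+C(\rho_k-\rho_{k+1})\\
&\le\Big(1-\frac2k\Big)r_k+C'k^{-1-1/N}.
\end{align*}
Let $C''=\max\{C',K^{1/N}r_K\}$. If $r_k\le C''k^{-1/N}$, then
\[
r_{k+1}\le C''\Big(1-\frac1k\Big)k^{-1/N}\le C''(k+1)^{-1/N}.
\]
By induction, $r_k\le C''k^{-1/N}$ for all $k\ge K$. The claim follows from $\|x^k-x^*\|\le r_k+C\rho_k$.

(b) Here $X_i^*=\{x:x_1=\dots=x_i=0\}$, so $x^*=0$. Every $L_i$ is at least $1$, so all step sizes are below $2$. Put $\sigma_{j,k}=\sum_{i\ge j}\eps_{i,k}\in(0,2)$. In coordinates, the iteration is
\begin{align}
x_j^{k+1}&=(1-\sigma_{j,k})x_j^k+\sigma_{j+1,k}\qquad(j\le N),\label{eq:low1}\\
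x_{N+1}^{k+1}&=(1-\tfrac12\sigma_{N+1,k})x_{N+1}^k.\label{eq:low2}
\end{align}
In particular, $x_{N+1}^k\ne0$ for all $k$.

Suppose that $\|x^k\|\le\frac14k^{-1/N}$ for all large $k$. For large $K$, put
\[
\eta=\tfrac14K^{-1/N},\qquad S_j=\sum_{k=K}^{2K-1}\sigma_{j,k}.
\]
Summing \eqref{eq:low1} over $K\le k<2K$ gives $S_{j+1}\le\eta(2+S_j)$. Since $S_1\le2K$ and $\eta\le1$, we obtain
\[
S_{N+1}\le2N\eta+2K\eta^N=2\cdot4^{-N}+o(1)\qquad(K\to\infty).
\]
By \eqref{eq:low2},
\[
|x_{N+1}^{2K}|\ge\big(1-\tfrac12S_{N+1}\big)|x_{N+1}^K|\ge\big(1-4^{-N}-o(1)\big)|x_{N+1}^K|.
\]
Now $2^{-1/N}\le1-\frac1{2N}<1-4^{-N}$. Hence $K^{1/N}|x_{N+1}^K|$ grows geometrically when a large $K$ is repeatedly doubled. This contradicts the assumed bound.
\end{proof}

\begin{rem}
For iteration \eqref{eq:tri}, part (a) gives the rate $k^{-1/2}$, with $\beta_k$ of order $k^{-1/2}$ and $\alpha_k$ of order $k^{-1}$. These weights violate the condition $\beta_k^2/\alpha_k\to0$. Part (b) shows that a polynomial rate with an exponent independent of the depth is impossible for \eqref{eq:alg}, even with quadratic data. It is a statement about this algorithm, and not about all first-order methods.
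\end{rem}

\section{Conclusion}

Ordering the weights is enough for the multilevel averaging method precisely when the terms are affinely tubular, in the sense of Corollary~\ref{cor:char}. This class includes the LASSO and all linear models with convex losses and separable regularizers. For these problems, the weights can be chosen without any knowledge of how the objectives grow near their minimizers. For the Euclidean and nuclear norms, the ordering alone is not sufficient. With $N$ piecewise linear-quadratic layers below a strongly convex one, weights with a common ratio attain the best rate of the method, $k^{-1/N}$.

Our proofs use finite dimensionality through compactness and relative interiors. We leave open the corresponding characterization in Hilbert space.

\end{document}
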